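# A Matching Law for Greedy Edge Caching With Symmetric Partial Overhearing

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge cache can evict an item after each request and recover it later by overhearing another user's miss. Under ON-OFF demands, the greedy version of this rule is known to have a vanishing miss ratio when a growing number of users all overhear one another. We analyze the rule on arbitrary networks with symmetric overhearing links and heterogeneous demands. Its weighted hit rates always form a fractional matching, so a failure of Hall's condition forces misses however many neighbors each user has. Our main theorem compares the system, uniformly over all such networks, with an explicit fixed-point equation. It implies that for large populations with finitely many user classes, the weighted miss ratio converges exactly to the Hall deficiency. For homogeneous demands and lossless links, the largest miss ratio of a $d$-regular network is $(1+o(1))/\ln d$. Finally, for homogeneous demands, occasional deliberate misses bring the hit ratio within $O(1/\sqrt d)$ of the optimum on every network of minimum weighted degree $d$.

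**Index Terms**—edge caching, overhearing, fractional matching, Hall's condition

## I. Introduction

A user who has just requested an item is unlikely to want it again soon. Quan, Eryilmaz and Shroff [1] model this by an OFF period after each request, followed by an ON period that ends with the next request. A cache can then release the item during the OFF period and store the first copy that it overhears during the ON period. We call this item policy *greedy overhearing*.

When $M$ homogeneous users all overhear one another's misses, the miss ratio of greedy overhearing is $O(1/\sqrt M)$ [1, Lemma 5]. This estimate and its heterogeneous version underlie both asymptotic optimality theorems of [1]. This paper determines when the conclusion survives if each user overhears only part of the population.

### A. Challenge: Overhearing Beyond One Broadcast Domain

Directional links, separate channels and encryption keys shared among friends all limit who can overhear whom. One might expect it to be enough that every user has many neighbors. However, only misses are broadcast. A user whose neighbors are well served hears almost nothing, and its own misses keep those neighbors well served.

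This feedback makes the overhearing process bursty, and [1] regards it as not fully tractable even in one broadcast domain. The argument there is that at most one of several simultaneous ON periods ends in a miss. It requires the users concerned to form a clique.

### B. Solution: Reciprocity and Deliberate Misses

We start from an exact identity. Under greedy overhearing and homogeneous demands, user $u$ supplies user $v$ exactly as often as $v$ supplies $u$. Applying this reciprocity on many time scales controls the process without finding its stationary law. Our contributions are as follows. The first three concern greedy overhearing with symmetric links.

- We show that the weighted hit rates form a fractional matching. We then compare the event-driven system with a self-consistent time-driven one, with errors independent of the topology, the number of users and the demand parameters. This gives a necessary and sufficient condition for the weighted miss ratio to vanish along any sequence of networks (see Sections III-A and III-B).
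- For large populations with finitely many classes, we prove that the weighted miss ratio converges to the Hall deficiency (see Section III-C).
- For homogeneous demands and lossless $d$-regular networks, we show that the worst miss ratio is $(1+o(1))/\ln d$. The complete bipartite graph attains it (see Section IV).
- For homogeneous demands, we give a randomized time-to-live (TTL) policy that restores the square-root guarantee of [1] on every network, with the minimum weighted degree in place of $M$ (see Section V).

### C. Related Works

The demand model, the TTL policies and the benchmark $h^{\rm upper}$ come from [1], which is the closest work. Related bounds for caches that can prefetch freely appear in [2], [3].

A similar suppression mechanism is used by the Trickle protocol [4]. Meyfroyt et al. [5] derive its square-root message count in a single cell without a listen-only period. They treat multiple cells by approximation and leave the influence of topology for further study. An approximate fixed-point model for general topologies is given in [6]. Our results concern exponential ON periods and do not cover Trickle's timers.

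A strict Hall condition is necessary for stability of the stochastic matching model [7], in which items leave in pairs. In our system one broadcast can serve arbitrarily many users, and the matching appears only in the averages. Our fixed-point equation resembles the monomer-dimer recursion [8]. Extracting matching numbers from such recursions at large activity is a known idea [9]. Paradoxical effects of extra resources are known for selfish caching in a different model [10].

## II. Model Description

### A. Individual Demand Dynamics

There are $M$ users, each with its own cache. Until Section V we consider a single item. After requesting it, user $v$ is OFF for a fixed time $s_v>0$. It is then ON for an exponential time of rate $\beta_v>0$, at the end of which it requests the item again. The demand processes are independent and stationary. Put

$$\mu_v=\frac1{s_v+1/\beta_v},\qquad w_v=\beta_v\mu_v,\qquad W=\sum_v w_v .$$

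Here $\mu_v$ is the request rate, and we call $w_v$ the *weight* of $v$. Demands are *homogeneous* if all users share the same $(s,\beta)$.

### B. Overhearing Opportunities

A miss by $u$ triggers an immediate transmission of the item. User $v$ overhears it with probability $q_{uv}$, independently of everything else. We assume throughout that

$$q_{uv}=q_{vu},\qquad q_{vv}=0 .$$

Users with $q_{uv}>0$ are *neighbors*. The network is *lossless* if every $q_{uv}$ is $0$ or $1$. The event-driven model of [1] is the lossless complete graph. Sums over $(u,v)$ run over ordered pairs.

### C. Greedy Overhearing Policy

The item policy $\pi^{\rm o}(\omega)$ of [1] evicts the item after each request, ignores broadcasts for time $\omega$, and then stores the first copy it overhears. Under greedy overhearing, every user $v$ applies $\pi^{\rm o}(s_v)$.

A *wait* of $v$ begins at the start of each ON period. It is *served* if it ends by overhearing, in which case the next request is a hit. Otherwise it ends in a miss. Let $X_v$ indicate that $v$ is waiting, and let $\tau_v$ be the time since its latest ON period began.

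Whenever all users are OFF, no cache holds the item. Such times recur, so the system has a unique stationary version, which is ergodic. We write $\mathbb E$ for its expectation. We write $\mathbb P_v,\mathbb E_v$ for the Palm law of a typical wait of $v$, and $T$ for the length of that wait.

### D. Miss Ratios and Hall Deficiency

The miss ratio of $v$ is $m_v=\mathbb P_v(\text{miss})$. The *weighted miss ratio* is

$$\bar m=\frac1W\sum_v w_vm_v .$$

If the $\beta_v$ are equal, this is the ordinary fraction of requests that miss.

A set $I$ of users is *independent* if it contains no two neighbors. Let $\Gamma(I)$ be its set of neighbors and $w(I)$ its total weight. The *Hall deficiency* is

$$\delta=\frac1W\max_{I\text{ independent}}\big(w(I)-w(\Gamma(I))\big),$$

where $I$ may be empty. *Hall's condition* is $\delta=0$.

A *fractional matching* is a symmetric array $z_{uv}\ge0$, supported on pairs of neighbors, with $\sum_u z_{uv}\le w_v$. It leaves uncovered the fraction $\delta(z)=1-W^{-1}\sum_{(u,v)}z_{uv}$ of the weight. Linear programming duality and the half-integrality of the vertex cover polytope [11] give

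$$\min_z\delta(z)=\delta. \tag{1}$$

## III. Greedy Overhearing on General Networks

### A. Hit Ratios and Fractional Matchings

**Theorem 1.** *Under greedy overhearing, for every user $v$ and every measurable $\varphi\ge0$,*

$$w_v\,\mathbb E_v[\varphi(T);\text{served}]=\sum_u q_{uv}\beta_u\beta_v\,\mathbb E[X_uX_v\varphi(\tau_v)]. \tag{2}$$

*In particular, $q_{uv}\beta_u\beta_v\mathbb E[X_uX_v]$ is a fractional matching whose sum at $v$ is $w_v(1-m_v)$. Hence $\bar m\ge\delta$.*

The proof is given in Appendix A. The theorem says that a hub cannot feed many peripheral users. Each of its misses serves many of them, but their own misses make its misses proportionally rare.

### B. Comparison With Time-Driven Overhearing

If $v$ overheard a Poisson stream of rate $r$, its miss ratio would be $\beta_v/(\beta_v+r)$ [1, Theorem 1]. Treating all miss streams as Poisson, and scaling their rates by $\lambda>0$, suggests the equations

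$$\rho_v=\frac{\beta_v}{\beta_v+\lambda\sum_u q_{uv}\mu_u\rho_u}. \tag{3}$$

They have a unique positive solution $\rho_v(\lambda)$. Indeed, with $\rho_v=e^{x_v}$, they are the critical point equations of the strictly convex coercive function

$$\sum_v w_v(e^{x_v}-x_v)+\frac\lambda2\sum_{(u,v)}q_{uv}\mu_u\mu_ve^{x_u+x_v}.$$

Let $\bar\rho(\lambda)=W^{-1}\sum_v w_v\rho_v(\lambda)$. The true miss streams can be far from Poisson. Our main theorem shows that (3) nevertheless controls the system.

**Theorem 2.** *Consider greedy overhearing on any symmetric network with any demand parameters. Let $n\ge2$ be an integer and $B=n^{4n}$.*

*(a) With $\rho_v=\rho_v(1)$,*

$$\frac1W\sum_v w_v\big[(m_v-B\rho_v)^++(\rho_v-Bm_v)^+\big]\le\frac8n .$$

*(b) For every $\Lambda\ge n^4B^2$,*

$$\bar\rho(\Lambda)-\frac8n\;\le\;\bar m\;\le\;\bar\rho(1/\Lambda)+\frac8n .$$

*In particular, along any sequence of networks and demands, $\bar m\to0$ if and only if $\bar\rho(1)\to0$.*

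The proof is given in Appendix B. Part (a) says that (3) identifies the well-served users, apart from a set of small weight. Part (b) gives the weighted miss ratio up to a factor $\Lambda$ in the overhearing rates and an additive error $O(\ln\ln\Lambda/\ln\Lambda)$. This error decays slowly, but Section IV shows that it cannot be replaced by $o(1/\ln\Lambda)$.

### C. Asymptotic Hit Ratio

Call a fractional matching *$D$-spread* if $z_{uv}\le q_{uv}\mu_u\mu_v/D$ for all $u,v$. Put $\Delta=W^{-1}\sum_{(u,v)}q_{uv}\mu_u\mu_v$, a normalized average degree.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If a symmetric network has a $D$-spread fractional matching $z$ with $D\ge16$, then greedy overhearing satisfies*

$$\delta\le\bar m\le\delta(z)+C\,\frac{\ln^+(\Delta/D)+\ln\ln D}{\ln D}.$$

Now fix finitely many classes. Class $c$ has $\alpha_cM$ users, where $\alpha_c>0$, and parameters $(s_c,\beta_c)$. Distinct users of classes $c,c'$ overhear each other with probability $q_{cc'}$. Give class $c$ the weight $\alpha_c\beta_c\mu_c$, and let $\delta_\infty$ be the Hall deficiency of the resulting graph on classes. A class with $q_{cc}>0$ belongs to no independent set.

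**Corollary 1.** *In this class model, as $M\to\infty$, greedy overhearing satisfies*

$$\bar m=\delta_\infty+O\!\left(\frac{\ln\ln M}{\ln M}\right).$$

*Thus all miss ratios tend to zero if and only if the classes satisfy Hall's condition.*

Both statements are proved in Appendix C. The limit depends on which overhearing probabilities are positive, but not on their values.

## IV. The Worst Regular Network

A regular graph with homogeneous demands satisfies Hall's condition. Even so, convergence can be far slower than on the complete graph.

**Theorem 4.** *Fix homogeneous demand parameters $(s,\beta)$. As $d\to\infty$, greedy overhearing satisfies*

$$\bar m\le\frac{1+o(1)}{\ln d}$$

*uniformly over all lossless $d$-regular networks. On the complete bipartite graph $K_{d,d}$, $\bar m=(1+o(1))/\ln d$.*

The proof is given in Appendix D. The leading constant does not depend on $s$ or $\beta$.

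On $K_{d,d}$ with $\Lambda=\sqrt d$, equation (3) gives $\bar\rho(1/\Lambda)=O(d^{-1/4})$, whereas $\bar m\sim1/(2\ln\Lambda)$. The error in Theorem 2(b) is therefore optimal up to a factor $O(\ln\ln\Lambda)$.

## V. Asymptotically Optimal Policy for Partial Overhearing

Consider $N$ unit-size items with independent demands. Item $i$ has parameters $(s_i,\beta_i)$ at every user and receives a fraction $p_i$ of the requests. As in [1], the time-average occupancy of each cache must be at most $b$.

Under any causal policy, hits for item $i$ occur at rate $\beta_i$ while it is both ON and stored. A hit ratio $f_i$ therefore needs occupancy at least $f_i/(\beta_is_i+1)$. On every network, the overall hit ratio is at most

$$h^{\rm upper}=\max\Big\{\sum_i p_if_i:\ 0\le f_i\le1,\ \sum_i\frac{f_i}{\beta_is_i+1}\le b\Big\},$$

which is the bound of [1, Lemma 3].

Let $(f_i)$ be a maximizer. If all $f_i\in\{0,1\}$, the overhearing-only policy of [1, Section V-B] is greedy on the selected items. In the class model, Corollary 1 shows that its hit ratio tends to $(1-\delta_\infty)h^{\rm upper}$.

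This loss can be avoided by breaking reciprocity. Let $d=\min_v\sum_u q_{uv}>0$ be the minimum weighted degree, and put $\gamma_i=\min\{1,\sqrt{(\beta_is_i+1)/d}\}$.

**Volunteer policy.** After each request for item $i$, independently apply $\pi^{\rm o}(s_i)$ with probability $f_i(1-\gamma_i)$. Otherwise apply $\pi^{\rm o}(\infty)$, so that the next request is a miss.

**Theorem 5.** *Assume homogeneous demands.*

*(a) On every network with $d>0$, the volunteer policy is feasible, and its hit ratio $h$ satisfies*

$$0\le h^{\rm upper}-h\le\max_{i:f_i>0}2\sqrt{\frac{\beta_is_i+1}{d}}.$$

*(b) Suppose all items have the same fixed $(s,\beta)$ and $b=N/(\beta s+1)$, so that $h^{\rm upper}=1$. Consider causal policies, possibly centralized, that store whole items and obtain them only through their own misses or overheard misses. On every lossless $d$-regular network, each such policy has miss ratio $\Omega(1/\sqrt d)$ as $d\to\infty$.*

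The proof is given in Appendix E. Part (a) is the guarantee of [1, Theorem 4] with $d$ in place of $M$. Part (b) shows that its order cannot be improved in general.

## VI. Evaluation

We evaluate the results analytically for one item, homogeneous demands and lossless links.

**Example 1 (unequal groups).** Take the complete bipartite graph with sides $k$ and $M-k$. For $k=M/4$, the greedy hit ratio tends to $1/2$ by Corollary 1. For $k=\lfloor\sqrt M\rfloor$, it is at most $2/\sqrt M$ by Theorem 1, although every degree diverges. On the latter network, the volunteer policy with $b=1/(\beta s+1)$ achieves $1-O(M^{-1/4})$.

**Example 2 (small independence number).** Summing (2) with $\varphi=1$ and adding the misses gives

$$W=\beta^2\,\mathbb E\Big[\sum_vX_v+\sum_{(u,v)}q_{uv}X_uX_v\Big].$$

If the graph has independence number $\alpha$, the Motzkin–Straus inequality [12] bounds the bracket below by $(\sum_vX_v)^2/\alpha$. The total miss rate is $\beta\,\mathbb E\sum_vX_v$, so

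$$\bar m\le\sqrt{\alpha(\beta s+1)/M}.$$

Greedy overhearing thus keeps its square-root rate on networks covered by a bounded number of cliques. For $\alpha=1$ this halves the bound of [1, Lemma 5].

**Example 3 (extra links can hurt).** Join two groups of $M/2$ users by a $d$-regular bipartite graph, where $d\to\infty$ and $d=o(\sqrt M)$. By Theorem 4, the hit ratio tends to $1$. Now add all links within the first group. The calculation of Example 2, summed over that group only, bounds its total miss rate by $O(\sqrt M)$. Each miss serves at most $d$ users of the second group, whose hit ratio therefore tends to $0$.

## VII. Conclusion

On symmetric networks, greedy overhearing is a reciprocal exchange, and its hit ratio is limited by fractional matchings. In large populations with finitely many classes, this is the only first-order limitation. For homogeneous demands, a vanishing fraction of deliberate misses removes it. Our characterization does not cover asymmetric links or policies that store overheard items during the OFF period.

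## Appendix A: Proof of Theorem 1 and Preliminaries

Given the past, user $u$ misses at rate $\beta_uX_u$. It therefore serves a wait of $v$ at rate $q_{uv}\beta_uX_uX_v$, and that wait then has length $\tau_v$. Waits of $v$ begin at rate $\mu_v$, so

$$\mu_v\mathbb E_v[\varphi(T);\text{served}]=\sum_uq_{uv}\beta_u\mathbb E[X_uX_v\varphi(\tau_v)].$$

Multiplying by $\beta_v$ proves (2). Taking $\varphi=1$ gives the fractional matching. Its uncovered fraction is $\bar m$, so (1) gives $\bar m\ge\delta$. ∎

We record the consequence

$$\sum_{(u,v)}q_{uv}\beta_u\beta_v\mathbb E[X_uX_v]\le W. \tag{4}$$

A wait is no longer than its ON period and equals it in the case of a miss. Also, $\mu_vm_v=\beta_v\mathbb EX_v$ and $\mathbb EX_v=\mu_v\mathbb E_vT$. Hence

$$\mathbb P_v(T>t)\le e^{-\beta_vt},\qquad \mathbb P_v(\text{miss},\,T\le t)\le\beta_vt,\qquad \mathbb E_vT=\frac{m_v}{\beta_v}. \tag{5}$$

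By a *start* we mean the beginning of an ON period. Under $\mathbb P_v$, the start processes of the other users remain independent and stationary. The following facts are standard in reliability theory [13].

**Lemma 1.** *Consider the starts, or the requests, of one user with parameters $s,\beta,\mu$.*

*(a) If $f\ge0$ is bounded and integrable and its superlevel sets are intervals, then $\operatorname{Var}\sum_\sigma f(\sigma)\le(\sup f)\,\mu\int f$, where $\sigma$ runs over the points.*

*(b) If each point is kept independently with probability $\gamma$, an interval of length $t$ contains no kept point with probability at most $e^{-\gamma\mu t}$.*

*Proof.* The spacing $S$ satisfies $\mathbb E[S-t\mid S>t]\le\mathbb ES$. The stationary delay is therefore stochastically smaller than $S$. Consequently, the expected number $U(t)$ of points within time $t$ after a given point is at most $\mu t$.

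The count in an interval of length $t$ has second factorial moment $2\mu\int_0^tU\le\mu^2t^2$, so its variance is at most $\mu t$. By Minkowski's inequality, the standard deviation in (a) is at most $\int_0^{\sup f}\sqrt{\mu|\{f>y\}|}\,dy$. Cauchy–Schwarz proves (a).

For (b), let $Z$ be exponential with rate $\mu$. Then $S$ has the law of $(1-\mu/\beta)\mathbb EZ+(\mu/\beta)Z$, so $S$ is below $Z$ in the convex order. Geometric sums preserve this order. The thinned spacing $S'$ is thus below an exponential of rate $\gamma\mu$, and the probability in question is $\gamma\mu\,\mathbb E(S'-t)^+\le e^{-\gamma\mu t}$. ∎

## Appendix B: Proof of Theorem 2

Fix $\lambda>0$, write $\rho_v=\rho_v(\lambda)$, and set

$$\theta_v=\frac{\sqrt\lambda\,\rho_v}{\beta_v},\qquad z^\lambda_{uv}=q_{uv}w_uw_v\theta_u\theta_v=\lambda q_{uv}\mu_u\mu_v\rho_u\rho_v .$$

By (3),

$$\sum_uz^\lambda_{uv}=w_v(1-\rho_v). \tag{6}$$

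We measure the waits of $v$ in units of $\theta_v$. Define

$$F_v(x)=\mathbb P_v(T>x\theta_v),\qquad S(x)=\sum_vw_v\mathbb P_v(\text{served},\,T>x\theta_v).$$

Lemma 2 shows that long waits force about as many short waits. Lemma 3 shows that short served waits force about as many long *served* waits. Comparing the two bounds the number of long waits that end in misses.

**Lemma 2.** *If $x,y>0$ and $xy=n^3$, then*

$$\sum_vw_v(1-\rho_v)\big(F_v(x)+F_v(y)-1\big)\le\frac{4W}n .$$

*Proof.* By (6) and symmetry, the left side equals

$$\sum_{(v,u)}z^\lambda_{uv}\big(F_v(x)+F_u(y)-1\big).$$

Call an ordered pair $(v,u)$ *good* if $\beta_vx\theta_v\le n$ and $\beta_uy\theta_u\le n$. By (5), the other pairs contribute at most $We^{-n}$.

For a good pair, let $J$ be a wait of $v$ starting at $\sigma$, and $J'$ a wait of $u$ starting at $\sigma'$. Define

$$f(J,J')=\frac{q_{uv}\beta_u\beta_v}{n^3}\,\Big|[\sigma,\sigma+x\theta_v]\cap[\sigma',\sigma'+y\theta_u]\Big| .$$

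Set $f=0$ for the other pairs. This quantity depends only on the demands. Put

$$O(J)=\frac1{\beta_v}\sum_{J'}f(J,J'),\qquad O'(J')=\frac1{\beta_u}\sum_Jf(J,J').$$

The length of the intersection integrates to $n^3\theta_u\theta_v$ over either starting time. Hence

$$w_v\mathbb E_vO=\sum_{u:(v,u)\text{ good}}z^\lambda_{uv},\qquad w_u\mathbb E_uO'=\sum_{v:(v,u)\text{ good}}z^\lambda_{uv},$$

and both means are at most $1$.

Each summand of $O$ is a trapezoidal function of $\sigma'$ with height at most $\beta_uy\theta_u/n^3\le n^{-2}$. Lemma 1(a) and independence across users give $\operatorname{Var}_vO\le n^{-2}$. In the same way, $\operatorname{Var}_uO'\le n^{-2}$.

Let $\xi$ indicate that $J$ is longer than $x\theta_v$, and $\zeta$ that $J'$ is longer than $y\theta_u$. The variance bounds show that the good pairs contribute at most

$$\sum_vw_v\mathbb E_v[O\xi]-\sum_uw_u\mathbb E_u[O'(1-\zeta)]+\frac{2W}n .$$

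By stationarity, pairs $(J,J')$ can be counted at either starting time. The difference of the two sums is therefore the sum per unit time of $f\cdot(\xi+\zeta-1)$, which is at most that of $f\xi\zeta$.

When $\xi\zeta=1$, the intersection defining $f$ lies in $J\cap J'$. By (4), the sum per unit time of $f\xi\zeta$ is at most $W/n^3$. Finally, $e^{-n}+2/n+n^{-3}\le4/n$. ∎

**Lemma 3.** *For all $x',y>0$,*

$$\sum_vw_v\mathbb P_v(\text{served},\,T\le y\theta_v)\le S(x')+x'yW .$$

*Proof.* By (2), the left side equals

$$\sum_{(u,v)}q_{uv}\beta_u\beta_v\mathbb E[X_uX_v;\ \tau_v\le y\theta_v].$$

The part where $\tau_u>x'\theta_u$ is at most $S(x')$, by (2) with the two users exchanged. On the remaining part, bound $X_uX_v$ by $1$. The variables $\tau_u,\tau_v$ are independent, and $\mathbb P(\tau_v\le t)\le\mu_vt$. This part is therefore at most $x'y\sum_{(u,v)}z^\lambda_{uv}\le x'yW$. ∎

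*Proof of Theorem 2.* The function $S$ is nonincreasing with values in $[0,W]$. So there is $j\in\{1,\dots,n\}$ such that $x=n^{4j}$ satisfies

$$S(x/n^4)-S(x)\le W/n .$$

Put $y=n^3/x$. Then $1/B\le y\le1/n$ and $n\le x\le B$. For a wait of $v$, define

$$\varepsilon=\mathbf 1\{T>x\theta_v\}-\mathbf 1\{T\le y\theta_v\}.$$

Lemma 2, and Lemma 3 with $x'=x/n^4$, give

$$\sum_vw_v(1-\rho_v)\mathbb E_v\varepsilon\le\frac{4W}n,\qquad \sum_vw_v\mathbb E_v[\varepsilon;\text{served}]\ge-\frac{2W}n .$$

Subtracting,

$$\sum_vw_vQ_v\le\frac{6W}n,\qquad\text{where } Q_v=\mathbb E_v\big[\varepsilon(\mathbf 1_{\rm miss}-\rho_v)\big]. \tag{7}$$

We now bound $Q_v$ from below using (5), for three choices of $\lambda$.

**Case 1: $\lambda=1$.** Here $\beta_v\theta_v=\rho_v$. Using Markov's inequality in the second line,

$$\mathbb E_v[\mathbf 1_{\rm miss}-\rho_v;\ T>x\theta_v]\ge(m_v-x\rho_v)^+-\rho_ve^{-x\rho_v},$$

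$$\mathbb E_v[\rho_v-\mathbf 1_{\rm miss};\ T\le y\theta_v]\ge(\rho_v-m_v/y)^+-y\rho_v .$$

The last term of each line is at most $1/n$. Hence

$$Q_v\ge(m_v-B\rho_v)^++(\rho_v-Bm_v)^+-2/n,$$

and (7) proves (a). In particular, $\bar m\le B\bar\rho(1)+8/n$ and $\bar\rho(1)\le B\bar m+8/n$ for every $n$. This proves the final assertion of the theorem.

**Case 2: $\lambda=1/\Lambda$.** Now $\beta_vx\theta_v\le B/\sqrt\Lambda\le1/n$. Thus $\mathbb E_v[\varepsilon;\text{miss}]\ge m_v-2/n$, and $Q_v\ge m_v-\rho_v-2/n$. Inequality (7) gives the upper bound in (b).

**Case 3: $\lambda=\Lambda$.** If $\rho_v\ge1/n$, then $\beta_vy\theta_v\ge\sqrt\Lambda/(nB)\ge n$, so $\mathbb E_v\varepsilon\le-1+2/n$. This gives $-\rho_v\mathbb E_v\varepsilon\ge\rho_v-2/n$. The same inequality holds trivially if $\rho_v<1/n$. Hence $Q_v\ge\rho_v-m_v-2/n$, and (7) gives the lower bound in (b). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

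*Proof of Theorem 3.* The lower bound is Theorem 1. Put $\lambda=D^{-1/2}$, $\ell_v=-\ln\rho_v(\lambda)\ge0$ and $\kappa_{uv}=q_{uv}\mu_u\mu_v$. For neighbors, $\ell_u+\ell_v=\ln(\lambda\kappa_{uv}/z^\lambda_{uv})$. The inequality $\ln t\le t$ and the bound $z_{uv}\le\kappa_{uv}/D$ give

$$z_{uv}(\ell_u+\ell_v)\ge z_{uv}\ln(\lambda D)-z^\lambda_{uv},$$

$$z^\lambda_{uv}(\ell_u+\ell_v)\le z^\lambda_{uv}\ln(\lambda\Delta)+\kappa_{uv}/\Delta .$$

By (6) and $\rho_v\ell_v\le1/e$,

$$\sum_{(u,v)}z_{uv}(\ell_u+\ell_v)\le2\sum_vw_v\ell_v\le\sum_{(u,v)}z^\lambda_{uv}(\ell_u+\ell_v)+W .$$

Combining these inequalities gives $(1-\delta(z))\ln(\lambda D)\le(1-\bar\rho(\lambda))\ln(\lambda\Delta)+3$. Hence

$$\bar\rho(\lambda)\le\delta(z)+\frac{2\ln^+(\Delta/D)+6}{\ln D}.$$

Apply Theorem 2(b) with $\Lambda=\sqrt D$ and the largest $n$ such that $n^{8n+4}\le\sqrt D$. Then $8/n=O(\ln\ln D/\ln D)$. Bounded values of $D$ are covered by enlarging $C$. ∎

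*Proof of Corollary 1.* An independent set of users contains at most one user from each class with $q_{cc}>0$. Delete these users, and enlarge the remaining set to a union of whole classes. This loses $O(1)$ weight and adds no neighbors. Conversely, an independent set of classes gives an independent set of users. So $\delta=\delta_\infty+O(1/M)$.

Average a minimizer in (1) over all permutations within classes. The result is still a minimizer, and its entries are $O(1/M)$. It is therefore $D$-spread with $D=\Theta(M)$, while $\Delta=O(M)$. Theorem 3 gives the estimate. The last assertion follows because users in one class have equal miss ratios. ∎

## Appendix D: Proof of Theorem 4

Constants in this appendix may depend on $s$ and $\beta$, but not on the graph.

### A. Upper Bound

Set

$$\eta=\frac{\ln d}{\sqrt d},\qquad t_0=\eta\ln d,\qquad t_1=\frac1{\ln^2d},$$

$$g(t)=\ln\Big(1+\frac{\min(t,t_1)}{t_0}\Big),\qquad \varphi(t)=g(t)+\tfrac12\mathbf 1\{t>\eta\}.$$

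Then $L=g(t_1)=(\frac12+o(1))\ln d$. The right derivative $g'$ is nonincreasing, is at most $1/t_0$, and vanishes from $t_1$ on. Write $\langle\cdot\rangle=M^{-1}\sum_v\mathbb E_v[\cdot]$ for the average over all waits.

Call a wait starting at $\sigma$ *typical* if every interval $I\subset[\sigma-s/3,\sigma+s/3]$ contains $d\mu|I|$ starts of its user's neighbors, up to an error $d\mu\eta$. Each neighbor has at most one start in that window.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that the empirical distribution function of $d$ independent, identically distributed samples has uniform error greater than $a$ with probability at most $2e^{-2da^2}$. A wait is thus atypical with probability at most $2\exp(-\mu^2\ln^2d/2)$. The quantities $H$, $g$ and $\varphi$ averaged below are bounded by a power of $d$, so atypical waits contribute $o(1)$.

For a wait $J'$ starting at $\sigma'$, let $P(J')$ be the set of neighbors' waits that contain $[\sigma',\sigma'+\eta]$. Writing $\sigma_J$ for the start of $J$, define

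$$A=\frac{|P(J')|}{d\mu},\qquad H=\frac1{d\mu}\sum_{J\in P(J')}g'(\sigma'-\sigma_J).$$

**Step 1: $H$ is at least $g(T)$ on average.** Fix a typical wait $J$ of length $T$, and sum its contributions to $H$ over all $J'$. Decomposing $g'$ into its superlevel intervals shows that this sum is at least

$$g((T-\eta)^+)-\eta/t_0\ge g(T)-2\eta/t_0 .$$

Therefore $\langle H\rangle\ge\langle g(T)\rangle-o(1)$. For a typical $J'$, the same decomposition gives

$$H\le\int_0^{1/t_0}\big(\min(A,|\{g'>a\}|)+\eta\big)\,da=g(A)+\eta/t_0. \tag{8}$$

**Step 2: only short served waits matter.** If $J'$ is longer than $\eta$, its total overlap with neighbors' waits is at least $d\mu A\eta$. By (4), the average total overlap of a wait is at most $1/\beta$. Since $H\le A/t_0$,

$$\langle H;\ T>\eta\rangle\le\frac1{\beta\mu d\eta t_0}=o(1).$$

By (5) and (8), $\langle H;\text{miss},T\le\eta\rangle\le(L+1)\beta\eta+o(1)=o(1)$. Thus

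$$\langle H;\ \text{served},\,T\le\eta\rangle\ge\langle g(T)\rangle-o(1). \tag{9}$$

**Step 3: the ages of the suppliers.** For a served wait $J'$, let $\bar\varphi$ be the mean of $\varphi(\tau_v)$ over the neighbors that are waiting just before $J'$ ends. Let $d\mu A'$ be their number.

Suppose $J'$ is typical and has length at most $\eta$. Then $A'\ge A$. For $t\le t_1$, at most $d\mu(t+\eta)$ of these neighbors have $\tau_v\le t$. Since $\varphi$ is nondecreasing and constant beyond $t_1$,

$$\bar\varphi\ge\frac1{A'}\int_0^{A'}\varphi((t-\eta)^+)\,dt\ge g(A')-1-\frac\eta{t_0}+\frac12-\frac\eta{A'} .$$

Here we used $g(A')-\frac1{A'}\int_0^{A'}g=\frac1{A'}\int_0^{A'}tg'(t)\,dt\le1$.

If $A'\ge t_0/2$, this gives $\bar\varphi\ge g(A')-\frac12-o(1)$. If $A'<t_0/2$, the same holds because $g(A')\le\frac12$ and $\bar\varphi\ge0$. By (8),

$$\bar\varphi\ge H-\tfrac12-o(1). \tag{10}$$

**Step 4: reciprocity.** A waiting user is served at rate $\beta$ times its number of waiting neighbors. Together with (2), this gives

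$$\langle\bar\varphi;\text{served}\rangle=\frac{\beta}{M\mu}\sum_{(u,v)}q_{uv}\mathbb E[X_uX_v\varphi(\tau_v)]=\langle\varphi(T);\text{served}\rangle .$$

Using (9) and (10),

$$\langle g(T);\text{served}\rangle+\tfrac12\langle\mathbf 1\{T>\eta\}\rangle\ge\langle g(T)\rangle-\tfrac12\langle\mathbf 1\{T\le\eta\}\rangle-o(1).$$

Hence $\langle g(T);\text{miss}\rangle\le\frac12+o(1)$. By (5), the left side is at least $L(\bar m-\beta t_1)$. This proves $\bar m\le(1+o(1))/\ln d$.

### B. Lower Bound on $K_{d,d}$

By symmetry, all users have the same miss ratio $m$, and $m\to0$ by the upper bound. Put $r=d^{-1/2}$ and fix $k\ge2$. Error terms may depend on $k$, except those written $O(1/k)$.

For side $i\in\{1,2\}$, let $Z_i$ be the number of waiting users. Let $a_i$ be the time since the last miss on the other side. Let $Y_i(x)$ count the users on side $i$ who are ON and have been so for less than $x$. If $a_i\ge x$, then $Z_i\ge Y_i(x)$.

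The variable $Y_i(x)$ is binomial with mean $d\mu\psi(x)$, where $\psi(x)=(1-e^{-\beta x})/\beta$. For $x\ge r/k^2$, Chernoff's bound gives

$$\mathbb P\big(Y_i(x)<(1-d^{-1/8})d\mu\psi(x)\big)\le\exp(-\Omega(d^{1/4})). \tag{11}$$

Consider a gap between consecutive misses on side 2. Its *$x$-run* begins just after the first side-1 miss with $a_1\ge x$, if there is one. It ends with the gap and includes that endpoint. Let $\nu(x)$ be the rate of $x$-runs. For $x>0$ we have $\nu(x)\le1/x$.

**Step 1: the rate of runs.** We claim that, uniformly for $r/k^2\le x\le1$,

$$\nu(x)\le m'\Big(\frac1x+\beta\Big),\qquad\text{where } m'=(1+o(1))m+O(d^{-1/8}). \tag{12}$$

The union $R$ of the $x$-runs is a predictable set of times. Within $R$, waits on each side are served at the same mean rate $\beta\,\mathbb E[\mathbf 1_RZ_1Z_2]$.

When a run begins, $Z_2=0$. So every side-2 wait served in the run also starts in it. When the run ends, $Z_1=0$. So every side-1 wait present at its beginning, or starting in it, is served or misses in it. Writing "rate" for the mean sum per unit time,

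$$\text{rate}(Z_1\text{ at beginnings of runs})\le d\mu m+\text{rate}(\text{side-2 starts in }R-\text{side-1 starts in }R). \tag{13}$$

Divide time into blocks of length $\ell=d^{-3/4}$. By Lemma 1(a), the number of starts on one side in a block differs from $d\mu\ell$ by at most $\sqrt{d\mu\ell}$ on average. A block contributes to the last term of (13) at most the sum of its two absolute deviations, plus $d\mu\ell$ if it contains an endpoint of a run. That term is therefore at most

$$2\sqrt{d\mu/\ell}+2\nu(x)d\mu\ell=O(d^{7/8}).$$

Side-1 misses have intensity at most $\beta d$. By (11), all runs outside a family of superpolynomially small rate begin with $Z_1\ge(1-d^{-1/8})d\mu\psi(x)-1$. Thus (13) gives $\nu(x)\psi(x)\le m'$. Since $1/\psi(x)\le1/x+\beta$, claim (12) follows.

**Step 2: accounting for time.** By symmetry, $\mathbb P(a_2<a_1)=\frac12$. This event is covered by the following four events.

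1. *$a_2<a_1\le kr$.* Such a time lies within $kr$ of the beginning of a $0$-run. A side-1 miss with $a_1<r/k^2$ ends an ON period shorter than $r/k^2$. Hence $\nu(0)\le\nu(r/k^2)+d\mu\beta r/k^2$. By (12), the probability is at most $kr\nu(0)\le\mu\beta/k+o(1)$.

2. *$a_1>kr$ and $a_2>r$.* By (11), outside an event of probability $o(1)$ this implies $Z_1Z_2\ge d\mu^2k/2$. By (4), $\mathbb E[Z_1Z_2]\le d\mu/\beta$. The probability is $O(1/k)+o(1)$.

3. *$a_1>1$.* By (11), outside an event of probability $o(1)$ this implies $Z_1=\Omega(d)$. Since $\mathbb EZ_1=d\mu m/\beta$, the probability is $o(1)$.

4. *$kr<a_1\le1$ and $a_2\le r$.* The current gap then contains an $(a_1-r)$-run. By (12), the probability is at most
$$\int_{kr}^1\nu(x-r)\,dx\le m'\big(\tfrac12\ln d+\beta\big).$$

Adding these bounds gives

$$\tfrac12\le m'\big(\tfrac12\ln d+\beta\big)+O(1/k)+o(1).$$

Let $d\to\infty$ and then $k\to\infty$. We obtain $\liminf m\ln d\ge1$. ∎

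## Appendix E: Proof of Theorem 5

**Part (a).** Item $i$ is stored only during ON periods, and in at most a fraction $f_i$ of them, chosen independently of their lengths. Its occupancy is at most $f_i/(\beta_is_i+1)$, so the policy is feasible.

Fix an item and drop its index. If $\gamma=1$, its hit ratio is trivially at least $f(1-2\gamma)$. Suppose $\gamma<1$, so that $\gamma^2=\beta/(\mu d)$.

Each request of a user $u$ is independently a deliberate miss with probability at least $\gamma$. Those that $v$ overhears form an independent thinning of the requests of $u$, with retention probability at least $\gamma q_{uv}$. These streams are independent across $u$ and independent of the demands and choices of $v$.

By Lemma 1(b), $v$ overhears none of them during an ON period of length $t$ with probability at most $e^{-\gamma\mu dt}$. Averaging over $t$ gives at most $\beta/(\beta+\gamma\mu d)\le\gamma$. The hit ratio of the item is therefore at least $f(1-\gamma)^2\ge f(1-2\gamma)$. Summing with the weights $p_i$ proves (a).

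**Part (b).** All averages below are over users, items and a time horizon tending to infinity. Let $m$ be the miss ratio and $r=d^{-1/2}$, with $d$ large enough that $2r<s$.

Misses occur at rate $\beta$ while an item is ON and absent. The mean time per request cycle in that state is therefore $m/\beta$. The capacity $b$ equals the mean number of ON items. So the mean time per cycle during which an item is OFF and stored is at most $m/\beta$.

Call a start $\sigma$ *covered* if the user overhears the item during $[\sigma-r,\sigma+r]$. At a request of $u$, the number $Y$ of neighbors with a start for that item within distance $r$ is binomial with mean $2d\mu r$. A miss covers at most $Y$ starts. By Chernoff's bound, the covered fraction is at most

$$4d\mu rm+\mathbb E[Y;\ Y>4d\mu r]=4d\mu rm+o(1).$$

Suppose a start $\sigma$ is uncovered and its ON period lasts at least $r$. The item cannot enter the cache during $(\sigma-r,\sigma+r)$. It is thus either stored throughout $(\sigma-r,\sigma)$ or absent throughout $(\sigma,\sigma+r)$. Hence

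$$\frac{2m}\beta\ge r\big(e^{-\beta r}-4d\mu rm-o(1)\big).$$

Since $dr^2=1$, this gives $m\ge(1-o(1))\,d^{-1/2}/(2/\beta+4\mu)$. ∎
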